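# The Cost of a Policy Update: Preserving Every Lower Probability Bound of Performance with a Near-Optimal Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods limit each policy update so that expected performance cannot fall far. Absolute Policy Optimization turns attention to lower probability bounds, the levels that performance reaches with a given confidence. We ask how much of that confidence one trust region step can destroy. Under a KL constraint of any positive radius, almost all of it can be lost. Now suppose that every action probability changes by a factor of at most $e^{\epsilon}$. In Markov decision processes with $n$ states and discount factor $\gamma$, we show that the worst-case loss is
$$\min\Big\{1,\ \epsilon\Big(n+\frac{n^{1/4}}{\sqrt{1-\gamma}}\Big)\Big\},$$
up to a power of $\log\frac{3n}{1-\gamma}$. The upper bound holds at every level. It needs no density or mixing assumption, and it does not depend on the rewards, the transition probabilities or the number of actions. The fourth root arises from the limited accuracy with which a finite Markov chain can keep time.

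## 1 Introduction

Trust region methods come with guarantees on the expected discounted return (Kakade & Langford, 2002; Schulman et al., 2015). A deployed policy, however, is often judged by a statement of the form "the return is at least $B$ with probability at least $p$". Zhao et al. (2024) call such a $B$ a **lower probability bound of performance** with confidence $p$. Their Absolute Policy Optimization (APO) takes trust region steps on one particular bound, the mean minus a multiple of the variance. That bound comes from a Chebyshev-type inequality, so a policy may satisfy much stronger statements. Do those survive the update?

Three lines of work bear on this question. **Policy improvement bounds** control expectations and variances (Schulman et al., 2015; Zhao et al., 2024; Ao et al., 2026), which do not determine the probability of reaching a level. **Distributional perturbation bounds** control Wasserstein distances, and they reach distribution functions when rewards have bounded densities (Zhang et al., 2023). This excludes finitely many reward values. **Entrywise perturbation bounds** for Markov chains need no regularity, but they treat stationary laws, expected values, and objectives such as reachability (O'Cinneide, 1993; Solan, 2003; Chatterjee, 2012). Appendix A gives details.

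These results do not settle **how the exact confidence responds to a trust region step**. It is not even evident that a uniform bound exists. Two nearby policies can induce mutually singular laws on trajectories, and the return can have atoms or a singular continuous law. Discounting does not allow a uniform truncation either, because an arbitrarily late reward can decide whether a level is reached.

This paper contributes the following:

- A Lipschitz bound for the return distribution in Kolmogorov distance, whose constant depends only on $n$ and $\gamma$. We know of no earlier bound of this kind.
- Two-action examples that match it up to logarithmic factors, for all $n$, $\gamma$ and $\epsilon$.

## 2 Problem Formulation

### 2.1 Notations

A Markov decision process (MDP) has $n$ states, a measurable action space, a bounded reward $r(s,a,s')$, a transition kernel, an initial distribution and a discount factor $\gamma\in(0,1)$. Policies are stationary and may randomize. The performance of a trajectory is
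$$R=\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1}).$$
We write
$$H=\frac1{1-\gamma},\qquad \kappa=n+n^{1/4}\sqrt H,\qquad L=\log(3nH).$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 Confidence of a Lower Probability Bound

**Definition 1 (Confidence).** The confidence of a level $B\in\mathbb R$ under $\pi$ is $p_\pi(B)=\Pr_\pi(R\ge B)$.

Thus $B$ is a lower probability bound with confidence $p$, in the sense of Zhao et al. (2024), exactly when $p_\pi(B)\ge p$.

**Definition 2 (Ratio Distance).** For policies that are mutually absolutely continuous at each state,
$$\mathcal D_\infty(\pi,\pi')=\sup_{s,a}\Big|\log\frac{\pi'(a|s)}{\pi(a|s)}\Big|.$$
For general action spaces, the ratio is a Radon–Nikodym derivative.

**Remark 1.** A bound on this ratio is what clipping in PPO encourages (Schulman et al., 2017), and what Ao et al. (2026) impose as a constraint.

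### 2.3 Problem

We seek the largest possible value of $p_\pi(B)-p_{\pi'}(B)$ subject to $\mathcal D_\infty(\pi,\pi')\le\epsilon$. The supremum ranges over all levels, all policies and all MDPs with discount factor $\gamma$ and at most $n$ states.

## 3 Confidence Under Ratio Trust Regions

### 3.1 Theoretical Guarantees

**Theorem 1 (Stability of Confidence).** *In every MDP with $n$ states, any two policies satisfy*
$$\sup_{B\in\mathbb R}\,|p_{\pi'}(B)-p_\pi(B)|\le C\,\kappa\,L^{7/2}\,\mathcal D_\infty(\pi,\pi').$$

**Theorem 2 (Tightness).** *For all $n\ge1$, $\gamma\in(0,1)$ and $\epsilon>0$, there are an MDP with at most $n$ states and two actions, and policies with $\mathcal D_\infty(\pi,\pi')\le\epsilon$, such that*
$$p_\pi(0)-p_{\pi'}(0)\ge c\min\{1,\kappa\epsilon\}.$$

**Remark 2 (The Fourth Root).** A bias of $\epsilon$ in each of $T$ equally weighted decisions can move a probability by about $\epsilon\sqrt T$. One might expect discounting to force $T\approx H$. But rewards can grow along a trajectory and cancel the discount, provided that the state indicates the elapsed time to within about $H$ steps. A line of $n$ states can do this for about $H\sqrt n$ steps, which gives $\epsilon\, n^{1/4}\sqrt H$.

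Theorem 2 is proved in Section 5 and Theorem 1 in Appendix B. The latter proof bounds the total variation of the martingale $\Pr(R\ge B\mid\text{history})$. By deleting and rearranging excursions, we show that each state contributes only a polylogarithmic amount, apart from steps at which its discounted reward scale is near the maximum over the trajectory. A time-shortening argument shows that there are $\widetilde O(n+H\sqrt n)$ such steps on average. Their contribution is of the order of the square root of their number.

## 4 Practical Implications

**Trust Region Radius.** If $\mathcal D_\infty(\pi,\pi')\le c\,\delta/(\kappa L^{7/2})$, then every lower probability bound of $\pi$ with confidence $p$ is a lower probability bound of $\pi'$ with confidence $p-\delta$. This holds whatever objective or data produced the update. For $\delta$ below an absolute constant, Theorem 2 shows that no radius above $C\delta/\kappa$ has this property in all MDPs.

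**Softmax Policies.** Changing each logit by at most $\epsilon$ gives $\mathcal D_\infty\le2\epsilon$. The confidence of every level is therefore globally Lipschitz in the logits.

**Model Error.** We may regard the pair $(a_t,s_{t+1})$ as the action. Theorem 1 then also covers a simultaneous change of the transition probabilities by factors within $e^{\pm\epsilon'}$, with $\mathcal D_\infty(\pi,\pi')+\epsilon'$ on the right. Bounded random rewards can be included in the same way.

## 5 Hard Instances

The examples address three questions.

**Q1:** Can a KL constraint replace the ratio constraint?
**Q2:** Is the term $n$ necessary?
**Q3:** Is the term $n^{1/4}\sqrt H$ necessary?

All of them use the level $B=0$.

### 5.1 KL Trust Regions

The initial state has three actions. The first stays there, the second enters an absorbing winning state, and the third enters an absorbing losing state. The reward is $-1$ in the losing state and $0$ elsewhere.

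Let $\pi$ use these actions with probabilities $(1-\alpha-\alpha^2,\alpha,\alpha^2)$, and let $\pi'$ exchange the last two. Both KL divergences equal $(\alpha-\alpha^2)\log(1/\alpha)$, which tends to $0$ with $\alpha$. Yet
$$p_\pi(0)=\frac1{1+\alpha}\to1,\qquad p_{\pi'}(0)=\frac{\alpha}{1+\alpha}\to0 .$$
So the answer to **Q1** is no.

### 5.2 Proof of Theorem 2

The actions are $\pm1$. In every state, let $\pi_\theta$ choose $+1$ with probability $1/(1+e^{-\theta})$. Then $\mathcal D_\infty(\pi_\theta,\pi_{\theta'})\le|\theta-\theta'|$. It suffices to find an MDP and $0<\theta\le C/\kappa$ with
$$p_{\pi_\theta}(0)-p_{\pi_{-\theta}}(0)\ge1/4.\tag{1}$$
Indeed, one of the $\lceil2\theta/\epsilon\rceil$ equal subintervals of $[-\theta,\theta]$ then gives the required pair.

For deterministic summable weights $b_t\ge0$, not all zero, Chebyshev's inequality gives
$$\Pr_{\pi_\theta}\Big(\sum b_ta_t\le0\Big)=\Pr_{\pi_{-\theta}}\Big(\sum b_ta_t\ge0\Big)\le\frac{\sum b_t^2}{\sinh^2(\theta/2)(\sum b_t)^2}\le\frac{4\max_t b_t}{\theta^2\sum b_t}.\tag{2}$$

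**Few states: $n\le16$.** Use one state with reward $a$. Then $b_t=\gamma^t$, and (2) gives (1) with $\theta=4/\sqrt H$. Here $\kappa\le18\sqrt H$.

**Short horizon: $n\ge17$ and $H\le n^{3/2}$.** Here $\kappa\le2n$. Let $m=\lfloor(n-1)/2\rfloor$, and use states $0,\dots,2m$ with absorbing endpoints. Start at $m$, and let action $a$ move an interior state $i$ to $i+a$. The reward is $-1$ at state $0$ and zero elsewhere. The gambler's ruin formula gives $p_{\pi_\theta}(0)=1/(1+e^{-m\theta})$, so $\theta=1/m$ satisfies (1). This answers **Q2**.

**Long horizon: $n\ge17$ and $H>n^{3/2}$.** Here $\kappa\le2n^{1/4}\sqrt H$. Let $m=n-1$ and $h=H/\sqrt m$, and start at state $1$. State $i\le m$ pays $\gamma^{(m-i)h}a$. Regardless of the action, it moves to $i+1$ with probability $1/h$ and otherwise stays. State $n$ is absorbing and pays nothing.

The time $T_i$ of entering state $i+1$ is a sum of $i$ independent geometric variables with mean $h$ and variance at most $h^2$. By Kolmogorov's maximal inequality, with probability at least $3/4$,
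$$\max_{i\le m}|T_i-ih|\le2H.$$
Condition on such a state sequence, which is independent of the actions. An action taken at time $t$ in state $i\le m$ has weight $b_t=\gamma^{mh}\gamma^{t-ih}$, where $-3H\le t-ih\le2H$. These weights differ by factors of at most $\gamma^{-5H}\le4^5$. There are $T_m\ge\sqrt m\,H/2$ of them.

With $\theta=256\,m^{-1/4}H^{-1/2}$, the bound (2) is therefore at most $1/8$. Hence $p_{\pi_\theta}(0)\ge5/8$ and $p_{\pi_{-\theta}}(0)\le3/8$. This proves (1) and answers **Q3**. ∎

## 6 Conclusion and Future Work

Up to logarithmic factors, the ratio trust region that preserves every lower probability bound to within confidence $\delta$ has radius $\delta/(n+n^{1/4}\sqrt H)$. This is a worst-case stability guarantee for finite state spaces. It does not assert that an update improves the confidence.

We have not removed the factor $L^{7/2}$ between the two theorems. Our bound is also additive, whereas a bound relative to the failure probability would be more useful at very high confidence. Finally, the long-horizon example uses reward magnitudes spanning a factor $e^{\Theta(\sqrt n)}$, and narrower reward classes may admit larger steps.

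## Appendix A. Related Works

**Entrywise Perturbation.** O'Cinneide (1993) bounds the relative change of a stationary distribution using only the number of states. Building on Solan (2003), Chatterjee (2012) proves the bound $e^{2n\epsilon}-1$ for normalized discounted values and parity objectives, and shows that it is asymptotically optimal. The need for a term linear in $n$ is therefore a known phenomenon.

The closest technical antecedent is Simon (2011, Lemma 4.1). Treating one state at a time, he shows that a $[0,1]$-valued harmonic function of an $n$-state chain has expected total variation at most $n$. Our martingale also depends on the remaining return target, which can take infinitely many values. Theorem 2 shows that an $O(n)$ bound is then false.

**Return Distributions.** The Kolmogorov bounds of Zhang et al. (2023) depend on a bound on the reward densities. Gerstenberg et al. (2024) study Kolmogorov approximation under regularity conditions, and Kloeckner (2019) proves Wasserstein stability for iterated function systems. For one state, binary rewards and $\gamma=1/2$, the policy derivative of the distribution function at the uniform policy is a rescaled Takagi function (Hata & Yamaguti, 1984). Theorem 1 bounds the corresponding difference quotients in every finite-state MDP.

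**Borrowed Tools.** Lemma 2 is a monotone-chain argument in the spirit of Erdős (1945). The clock in Section 5 is a discrete Erlang clock. Aldous & Shepp (1987) proved that the Erlang law has the least relative variance among absorption times with a given number of phases. Lemma 3 is a lower-tail statement of the same flavour, and it starts from the standard loop-erasure identity (Lawler & Limic, 2010, Chapter 9).

## Appendix B. Stability of Confidence

### B.1 Preliminaries

Fix a policy and a level $B$. Let $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t)$, and define
$$M_t=\Pr(R\ge B\mid\mathcal F_t),\qquad v_t=v_t(B)=\mathbb E\big[|M_{t+1}-M_t|\,\big|\,\mathcal F_t\big]\le1.$$
Our aim is to bound $\mathbb E\sum_tv_t$. We use the conventions $v_\infty=0$ and $\gamma^\infty=0$, and the inequality $\gamma\le e^{-1/H}$.

Fix a state $s$. Let $\tau_k=\tau_k(s)$ be the time of its $k$th visit, or $\infty$ if there is none. An *excursion* runs from $s$ until the next visit to $s$, or forever if there is no such visit. Once the actual excursions run out, we continue the sequence with independent copies. By the strong Markov property, the resulting sequence is i.i.d. and independent of the trajectory before $\tau_1$.

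Let $\mathcal G_k$ be generated by that initial piece and the first $k$ excursions. On $\{\tau_k<\infty\}$, conditioning on $\mathcal G_{k-1}$ is the same as conditioning on $\mathcal F_{\tau_k}$.

Let $\Gamma_k\in[0,\gamma]$ be $\gamma$ raised to the length of excursion $k$, so that $1-\Gamma_k\ge1/H$. Write the reward of this excursion, discounted from its own start, as $(1-\Gamma_k)z_k$. The variables $z_k$ are bounded. Put
$$\Pi_k=\gamma^{\tau_1}\Gamma_1\cdots\Gamma_k=\gamma^{\tau_{k+1}},\qquad w_K=\max_{k\le K}z_k-\min_{k\le K}z_k .$$
The discounted reward collected before $\tau_{k+1}$ is
$$R_k=R_0+\sum_{j\le k}\Pi_{j-1}(1-\Gamma_j)z_j,$$
and $R_k\to R$.

**Lemma 1 (Deleting an Excursion).** *Let $\bar z$ and the level $B$ be $\mathcal G_{k-1}$-measurable. Set*
$$X=\Pi_{k-1}(1-\Gamma_k)(z_k-\bar z),\qquad\beta=B-R_{k-1}-\Pi_{k-1}\bar z.$$
*Then*
$$v_{\tau_k}(B)\le2\Pr\big(X\ne0,\ |\beta|\le H|X|,\ |R-B|\le|X|\ \big|\ \mathcal G_{k-1}\big).$$

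*Proof.* Condition on $\mathcal G_{k-1}$, with $\tau_k<\infty$. Let $\tilde R$ be the return obtained by deleting excursion $k$ from the sequence. It has the same law as $R$ and is independent of that excursion. Thus $M_{\tau_k+1}-M_{\tau_k}$ is the conditional expectation of $1\{R\ge B\}-1\{\tilde R\ge B\}$ given the first step of the excursion. This difference has mean zero, so
$$v_{\tau_k}\le2\Pr(R\ge B>\tilde R)=2\Pr(\tilde R\ge B>R).$$
With $Y=\tilde R-R_{k-1}-\Pi_{k-1}\bar z$, we have
$$\tilde R-B=Y-\beta,\qquad R-B=X+\Gamma_kY-\beta.$$
If $\beta>0$, use the first event. On it, $0\le R-B\le X-(1-\Gamma_k)\beta$. If $\beta\le0$, use the second. On it, $0>R-B\ge X-(1-\Gamma_k)\beta$. Each chain of inequalities implies the three stated conditions. ∎

**Lemma 2 (Moving an Excursion).** *Let $W=R_K+W_0$, where $W_0$ is unchanged by permutations of the first $K$ excursions. For every integer $d\ge0$,*
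$$\Pr\Big(|W|<\frac{\gamma^{-d}\,\Pi_Kw_K}{4H^2}\Big)\le\frac{d+\log_2K+3}{K}.$$

*Proof.* Condition on everything except the order of the first $K$ excursions. This order is uniform, and $\Pi_K$, $w_K$ and $W_0$ are fixed. We may assume $\Pi_Kw_K>0$. By symmetry, assume that at least half of the $z_k$ lie at or below the midpoint of their range, and call those excursions *low*.

Choose an excursion with maximal $z$, and condition also on the relative order of the others. Its position $i$ is uniform on $\{1,\dots,K\}$. Write $(z,\Gamma)$ for its parameters and $(z',\Gamma')$ for those of the next excursion. Exchanging the two decreases $W$ by
$$\Pi_{i-1}(1-\Gamma)(1-\Gamma')(z-z')\ge0.$$
If the next excursion is low and $i\le K-d$, the decrease is at least $\gamma^{-d}\Pi_Kw_K/(2H^2)$.

So at most $g+d+1$ positions satisfy the event in the lemma, where $g$ is the longest run of non-low excursions among the other $K-1$. At most half of those are non-low. Hence $\Pr(g\ge j)\le K2^{-j}$, and $\mathbb Eg\le\log_2K+2$. ∎

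Let $K_0$ be the smallest power of two that is at least $(3nH)^3$. The proof of Theorem 1 rests on three bounds:

1. the variation after the $K_0$th visit to a state (B.2);
2. the time spent near the largest discounted scale (B.3);
3. the variation during the first $K_0$ visits (B.4).

### B.2 Late-Visit Bound

**Proposition 1.** *For every state, $\mathbb E\sum_{k>K_0}v_{\tau_k}\le C$.*

*Proof.* Take $\bar z=z_1$ in Lemma 1, and put
$$X_k=\Pi_{k-1}(1-\Gamma_k)(z_k-z_1),\qquad\beta_k=B-R_k-\Pi_kz_1.$$
Then $\beta_k=\beta_{k-1}-X_k$ and $\beta_k\to B-R$.

Split the indices into blocks $(K,2K]$, where $K\ge K_0$ is a power of two. An index $k$ in this block is:

- *small* if $|X_k|\le K^{-2}|\beta_{k-1}|$;
- *large* if $|X_k|>K^2|\beta_{k-1}|$;
- *intermediate* otherwise.

The block *fails* at index $K$ if $|\beta_K|<2K^2\Pi_Kw_K$. Otherwise it fails at its first intermediate index, if there is one. Let $\mathcal E_K$ be the event that it fails.

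**Step 1: failure is unlikely.** We claim that
$$\Pr(\mathcal E_K)\le CH(\log K)/K.\tag{3}$$
For failure at index $K$, apply Lemma 2 with $W=R_K+\Pi_K\min_{k\le K}z_k-B$ and $d=\lceil H\log(12K^2H^2)\rceil$. This suffices because $|W|\le|\beta_K|+\Pi_Kw_K$.

Call $k\in(K,2K]$ an *outlier* if $z_k$ lies outside the convex hull of $z_1,\dots,z_K$. Let $q$ be the probability of this given $\mathcal G_K$, and let $N_K$ be the number of outliers. Exchangeability gives $\mathbb Eq\le2/K$ and $\mathbb Eq^2\le6/K^2$. Hence $\mathbb EN_K^2\le8$.

The small steps of a block together change $|\beta|$ by a factor in $[1/2,2]$, and large steps increase it. So if the block has not failed before $k$, then $|\beta_{k-1}|\ge K^2\Pi_Kw_K$. In that case $k$ is small unless it is an outlier.

Suppose that the block fails at $k>K$. Then $k$ is an outlier. Let $j$ be the preceding outlier, or $j=K$ if there is none. All indices strictly between $j$ and $k$ are small, so
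$$|X_k|\in J_j:=\big(|\beta_j|/(2K^2),\ 2K^2|\beta_j|\,\big].$$
The sequence $\Pi_k$ shrinks by a factor of at most $\gamma$ at each index. For any fixed pair $(z,\Gamma)$, therefore, at most $1+H\log(4K^4)$ indices $k$ satisfy $\Pi_{k-1}(1-\Gamma)|z-z_1|\in J_j$. Integrating over outlying pairs gives
$$\sum_{j<k\le2K}\Pr\big(k\text{ is an outlier},\ |X_k|\in J_j\mid\mathcal G_{k-1}\big)\le CqH\log K .$$
Given $\mathcal G_K$, the expected number of candidates for $j$ is $1+Kq$. Failure after index $K$ thus has probability at most $CH(\log K)\,\mathbb E[q+Kq^2]$. This proves (3).

**Step 2: visits after a failure.** After any stopping time, the squared increments of $M$ have conditional expected sum at most $1$. By Cauchy–Schwarz, the visits of a block that follow its failure contribute at most $\sqrt K\Pr(\mathcal E_K)$.

**Step 3: the remaining visits.** By Lemma 1, it suffices to count the indices $k$ that have no earlier failure in their block and satisfy
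$$X_k\ne0,\qquad|\beta_{k-1}|\le H|X_k|,\qquad|R-B|\le|X_k|.\tag{4}$$
Such an index is not small, since $K^2>H$. If it is intermediate, it is the failure index. That case has expected count at most $\Pr(\mathcal E_K)$ per block.

If it is large, it is an outlier. On the event that this block or a later one fails, the expected count in this block is at most
$$\mathbb E\Big[N_K\,1\Big\{\bigcup_{K'\ge K}\mathcal E_{K'}\Big\}\Big]\le C\sqrt{H(\log K)/K}.$$

Suppose instead that none of these blocks fails. We have $|\beta_k|\ge|X_k|/2$. All later small steps together multiply $|\beta|$ by at least $\prod_{K'\ge K}(1-1/K')\ge1/2$, where the product is over powers of two. A later large step would give $|R-B|\ge(K^2-1)|X_k|/4$, contradicting (4). So $k$ is the last large index of the entire sequence, and there is at most one such index.

Adding the contributions and using $K_0\ge H^3$, we obtain
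$$\mathbb E\sum_{k>K_0}v_{\tau_k}\le2+C\sum_{K=K_0,2K_0,4K_0,\dots}\frac{H\log K}{\sqrt K}\le C.\qquad∎$$

### B.3 Near-Maximum Bound

Let $D\ge1$ be an integer and let $h$ be a real function on the states. Suppose that some times $t\ge D$ are *marked*, by a fixed rule that depends only on $(s_{t-D},\dots,s_t)$. Put $Z_t=h(s_t)-t$ at marked times and $Z_t=-\infty$ at other times. A marked time $t$ is *near-maximal* if $Z_t\ge Z_{t'}-D$ for every $t'$.

**Proposition 2.** *The number $N^*$ of near-maximal times satisfies*
$$\mathbb EN^*\le C\big(n\log(3nD)+D\sqrt n\,\log^2(3nD)\big).$$

*Proof.* The idea is to shorten the stretch of trajectory before a near-maximal time, so that this time dominates everything before the stretch.

Take $\Lambda$ and $u_0$ from Lemma 3 (Section B.6) with $d=3D$. Let $\zeta$ be independent of the trajectory, with
$$\Pr(\zeta=u)=(1-\vartheta)\vartheta^u\quad(u\ge0),\qquad\vartheta=2^{-1/u_0}.$$
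Then $\mathbb E\zeta\le2u_0$ and $\Pr(u_0\le\zeta<2u_0)=1/4$. For $i\ge0$, set $t_i=i+\zeta+D$. By independence,
$$\tfrac14(\mathbb EN^*-2u_0-D)\le\sum_{i\ge0}\Pr(t_i\text{ is near-maximal},\ \zeta\ge u_0).\tag{5}$$

Call a marked time $t$ *leading* if $Z_t\ge Z_{t'}-D$ for all $t'\ge t$. Define
$$U_i=h(s_{t_i})-i-\max_{t\le i}Z_t\in(-\infty,\infty].$$
If $t_i$ is near-maximal, then it is leading and $\zeta\le U_i$.

Condition on $(s_0,\dots,s_i)$ and on the shifted sequence $(s_{i+\zeta+j})_{j\ge0}$. This determines $U_i$, and it determines whether $t_i$ is marked or leading. By the Markov property, the conditional probability that $\zeta=u$ is proportional to $\vartheta^uQ^u(x,x')$. Here $Q$ is the state transition matrix, and $x,x'$ are the conditioned values of $s_i$ and $s_{i+\zeta}$. Applying Lemma 3 when $U_i\ge u_0$ bounds the $i$th term of (5) by
$$C\Lambda\Pr(t_i\text{ is leading},\ \zeta\le U_i-3D)+\frac1n\Pr(t_i\text{ is marked},\ U_i>0).\tag{6}$$

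On the first event in (6), $Z_{t_i}\ge\max_{t\le i}Z_t+2D$, so no time up to $i$ is leading. The first leading time of the trajectory must then lie in $(i,\,i+\zeta+D]$. For a given trajectory and $\zeta$, this happens for at most $\zeta+D$ values of $i$.

On the second event, the state $s_{t_i}$ has no marked visit up to time $i$, because such a visit would force $U_i\le0$. Its first marked visit therefore lies in $(i,\,i+\zeta+D]$. This happens for at most $n(\zeta+D)$ values of $i$.

Summing (6) over $i$ gives $\mathbb EN^*\le C\Lambda(u_0+D)$, which is the stated bound. ∎

### B.4 Early-Visit Bound

Let $K$ be a power of two with $16\le K<K_0$, so that $\log K\le CL$. Let $\mathcal T$ be the set of finite times $\tau_k(s)$ with $K<k\le2K$, over all states $s$. Then $|\mathcal T|\le nK$, and the event $\{t\in\mathcal T\}$ belongs to $\mathcal F_t$.

**Proposition 3.** *$\mathbb E\sum_{t\in\mathcal T}v_t\le C\kappa L^{5/2}$.*

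*Proof.* **Step 1: a scale for each state.** Let $\alpha=2(\log K)/K<1/2$. For each state $s$, choose deterministic quantiles $z_s^-\le z_s^+$ of its excursion variable $z$, such that
$$\Pr(z<z_s^-)\le\alpha\le\Pr(z\le z_s^-),\qquad\Pr(z>z_s^+)\le\alpha\le\Pr(z\ge z_s^+).$$
Put $\lambda_s=z_s^+-z_s^-$, $\sigma_s=\tau_{K/2+1}(s)$ and $\rho=|R-B|$. Define
$$\mathcal B_s=\{\rho<\gamma^{\sigma_s}\lambda_s/(4H^2)\}.$$
We have $\Pr(w_{K/2}<\lambda_s)\le2(1-\alpha)^{K/2}\le2/K$. Also, $R-R_{K/2}$ is unchanged by permutations of the first $K/2$ excursions. Lemma 2 with $W=R-B$ and $d=0$ thus yields
$$\Pr(\mathcal B_s)\le CL/K.\tag{7}$$

For $t\in\mathcal T$ with $\lambda_{s_t}>0$, let the *scale* $\ell_t$ be the largest integer power of two not exceeding $\gamma^t\lambda_{s_t}$. If $\lambda_{s_t}=0$, let $\ell_t=0$. Define
$$f_t=\int_0^11\{R\ge B+uK\ell_t\}\,du,$$
$$\xi_t=\operatorname{sign}(M_{t+1}-M_t)-\mathbb E[\operatorname{sign}(M_{t+1}-M_t)\mid\mathcal F_t].$$
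The $\xi_t$ are martingale differences bounded by $2$. They satisfy $v_t=\mathbb E[\xi_t1\{R\ge B\}\mid\mathcal F_t]$, so
$$\mathbb E\sum_{t\in\mathcal T}v_t=\mathbb E\sum_{t\in\mathcal T}\xi_tf_t+\mathbb E\sum_{t\in\mathcal T}\xi_t\big(1\{R\ge B\}-f_t\big).\tag{8}$$

**Step 2: the first sum in (8).** We have
$$|\mathbb E[\xi_tf_t\mid\mathcal F_t]|\le\int_0^1v_t(B+uK\ell_t)\,du.$$
For $t=\tau_k(s)$, apply Lemma 1 with $\bar z=z_s^-$. The event $z_k\notin[z_s^-,z_s^+]$ has probability at most $2\alpha$. Off this event, $|X|\le2\ell_t$. If also $X\ne0$, the set of $u$ with $|R-B-uK\ell_t|\le|X|$ has length at most $4/K$.

By Fubini's theorem, the integral is at most $4\alpha+8/K$. Hence the first sum contributes at most $CnL$.

**Step 3: reducing the second sum to few scales.** For an integer power of two $y$, let $S(y)$ be the sum of $\xi_t$ over $t\in\mathcal T$ with $\ell_t=y$. Let $N(y)$ be its number of terms. The second sum in (8) equals
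$$\sum_y\varphi\Big(\frac{R-B}{Ky}\Big)S(y),\qquad\varphi(x)=(1-x)\,1\{0\le x<1\}.$$
Only scales $y>\rho/K$ contribute.

If $\ell_t>4H^2\rho$, then $\mathcal B_{s_t}$ occurs, since $t\ge\sigma_{s_t}$. By (7), these scales contribute at most $2K\sum_s\Pr(\mathcal B_s)\le CnL$ in expectation.

At most $CL$ scales remain, namely those in $(\rho/K,\,4H^2\rho]$. They depend on the whole trajectory, so we bound all the sums $S(y)$ at once. List $\mathcal T$ in increasing order. For $i,m\le nK$, sum $\xi_t$ over the first $m$ elements, from the $i$th onward, that have the same scale as the $i$th. Pad with zeros if there are fewer than $m$.

These elements are selected predictably, so Azuma's inequality applies to each such sum. Every nonempty $S(y)$ is one of them, with $m=N(y)$. A union bound over $(i,m)$ shows that, with probability at least $1-1/(nK)$,
$$|S(y)|\le C\sqrt{L\,N(y)}\quad\text{for all }y.$$
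Let $N$ count the times $t\in\mathcal T$ with $\rho/K<\ell_t\le4H^2\rho$. By Cauchy–Schwarz, the remaining scales contribute at most
$$CL\,\mathbb E\sqrt N+2.\tag{9}$$

**Step 4: counting these times.** Let $\mathcal B=\bigcup_s\mathcal B_s$. By (7),
$$\mathbb E\big[\sqrt N\,1_{\mathcal B}\big]\le\sqrt{nK\Pr(\mathcal B)}\le Cn\sqrt L.$$

Set $D=\lceil H\log(4KH^2)\rceil\le CHL$. Mark a time $t\ge D$ if $\lambda_{s_t}>0$ and $s_t$ appears more than $K/2$ times among $s_{t-D},\dots,s_t$. Every marked time $t'$ satisfies $t'\ge\sigma_{s_{t'}}$. For $\lambda_s>0$, let $h(s)=\log\lambda_s/\log(1/\gamma)$, and put $h(s)=0$ otherwise. At marked times, $\gamma^{-Z_t}=\gamma^t\lambda_{s_t}$.

Suppose that $\mathcal B$ does not occur and that $t\ge D$ is counted by $N$. Then, for every state $s$,
$$\gamma^t\lambda_{s_t}>\rho/K\ge\gamma^{D+\sigma_s}\lambda_s.\tag{10}$$
Taking $s=s_t$ gives $t<\sigma_{s_t}+D$. The visits numbered $K/2+1,\dots,K+1$ therefore lie in $[t-D,t]$, and $t$ is marked. Taking $s=s_{t'}$ in (10) gives $Z_t\ge Z_{t'}-D$ for every marked $t'$. So $t$ is near-maximal.

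Thus $N\le D+N^*$ off $\mathcal B$. Proposition 2 gives
$$\mathbb E\sqrt N\le Cn\sqrt L+C\sqrt{nL+H\sqrt n\,L^3}\le C\kappa L^{3/2}.$$
Substituting this into (9) completes the proof. ∎

### B.5 Proof of Theorem 1

The first $16$ visits to the states contribute at most $16n$ to $\mathbb E\sum_tv_t$. Proposition 3 covers the next visits in at most $CL$ blocks, and Proposition 1 covers the rest. Hence, for every policy and every level $b$,
$$\mathbb E\sum_{t\ge0}v_t(b)\le C\kappa L^{7/2}.\tag{11}$$

Let $g=\log(\pi'/\pi)$ and $\epsilon=\mathcal D_\infty(\pi,\pi')$, which we may assume finite. For $u\in[0,1]$, define
$$\pi_u(a|s)\propto\pi(a|s)\,e^{ug(s,a)}.$$
The score at time $t$ is $\psi_t=g(s_t,a_t)-\mathbb E_{\pi_u}[g(s_t,a_t)\mid s_t]$. For bounded Lipschitz $f$,
$$\frac{d}{du}\mathbb E_{\pi_u}f(R)=\sum_{t\ge0}\mathbb E_{\pi_u}[\psi_tf(R)].\tag{12}$$
To justify this, truncate the return after $T$ steps, where (12) is the usual likelihood ratio formula. Truncation changes each of the first $T$ terms by $O(\gamma^T)$. The $t$th term of (12) is $O(\gamma^t)$, because $\psi_t$ is centred given $\mathcal F_t$. Both estimates are uniform in $u$, so the truncated expectations and their derivatives converge uniformly.

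For the martingale of policy $\pi_u$ and level $b$,
$$\big|\mathbb E_{\pi_u}[\psi_t1\{R\ge b\}]\big|=\big|\mathbb E_{\pi_u}[g(s_t,a_t)(M_{t+1}-M_t)]\big|\le\epsilon\,\mathbb E_{\pi_u}v_t(b).$$
Now take $f(x)=\delta^{-1}\int_{B-\delta}^B1\{x\ge b\}\,db$. Average over $b$, apply (11), and integrate (12) over $u$. This gives
$$|\mathbb E_{\pi'}f(R)-\mathbb E_\pi f(R)|\le C\kappa L^{7/2}\epsilon.$$
As $\delta\downarrow0$, $f(x)\to1\{x\ge B\}$ at every $x$, including $x=B$. Dominated convergence proves the theorem. ∎

### B.6 Additional Results

The following lemma was used in Proposition 2. Its proof is independent of the rest of this appendix.

**Lemma 3 (Shortening a Path).** *Let $d\ge1$ be an integer and $\Lambda=2\log(3nd)$. There is a positive integer $u_0\le n+Cd\Lambda\sqrt n$, depending only on $n$ and $d$, with the following property. Let $Q$ be any $n\times n$ stochastic matrix, let $x,x'$ be states, and let $\vartheta\in(0,1)$. If $\Pr(\zeta=u)\propto\vartheta^uQ^u(x,x')$ for $u\ge0$, then*
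$$\Pr(\zeta\le U)\le C\Lambda\Pr(\zeta\le U-d)+1/n\qquad\text{for all }U\ge u_0 .$$

*Proof.* **Poisson representation.** For $0<w<1$, the loop-erasure identity states that
$$\sum_{u\ge0}w^uQ^u(x,x')=\sum_\eta w^{|\eta|}Q(\eta)\,\frac{\det(I-wQ_{\eta^c})}{\det(I-wQ)}.$$
Here $\eta$ ranges over self-avoiding paths from $x$ to $x'$, with $|\eta|<n$ edges and weight $Q(\eta)$. The matrix $Q_{\eta^c}$ is the principal submatrix on the states outside $\eta$. The identity follows by decomposing a path at successive last exits. By Cramer's rule, each resulting diagonal Green function is a ratio of determinants, and the ratios telescope.

The determinant ratio equals $\exp\sum_{j\ge1}k_jw^j/j$, where
$$k_j=\operatorname{tr}Q^j-\operatorname{tr}Q_{\eta^c}^j\in[0,n].$$
So the law of $\zeta$ is a mixture of laws of $|\eta|+\sum_jjP_j$, with independent Poisson variables $P_j$ of mean $\vartheta^jk_j/j\le n/j$. It suffices to treat one such law. We view $P_j$ as the number of jumps of size $j$.

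**Classes of jumps.** The *top class* contains the sizes at least $d$. For each $y\in\{1,2,4,\dots\}$ with $y<d$, *class $y$* contains the sizes in $[y,2y)\cap[1,d)$. There are at most $\log_2d+2$ classes. The count $N$ of a class is Poisson with some mean $\nu$, and $\nu\le n$ for every non-top class.

Standard Poisson tail bounds show that each of the following has probability at most $e^{-\Lambda}$:

- $N<\nu-\sqrt{2\Lambda\nu}$, for a given class;
- $N>6(n+\Lambda)$, for a given non-top class.

We discard these events, at a total cost of at most $1/n$. Every remaining count $N=k$ satisfies $\sqrt\nu\le\sqrt k+\sqrt{2\Lambda}$.

**Deleting jumps.** Let $m=1$ for the top class and $m=\lceil d/y\rceil$ for class $y$. Given the count, the jumps of a class are i.i.d., and deleting $m$ of them lowers $\zeta$ by at least $d$. Comparing Poisson probabilities gives, for $k\ge m$,
$$\Pr(\zeta\le U,\ N=k)\le\Big(\frac{\nu}{k-m+1}\Big)^m\Pr(\zeta\le U-d,\ N=k-m).$$
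For the top class with a remaining count $k\ge1$, the prefactor is at most $C\Lambda$. For a non-top class with a remaining count $k\ge2\Lambda m^2$, we have
$$\frac\nu k\le\Big(1+\frac1m\Big)^2,\qquad\frac{k}{k-m+1}\le1+\frac1m,$$
so the prefactor is at most $e^3$. Summing over counts and classes, these cases contribute at most $C\Lambda\Pr(\zeta\le U-d)$.

**The remaining case.** The top class is now empty, and class $y$ has at most $\min\{8\Lambda d^2/y^2,\ 6(n+\Lambda)\}$ jumps. Summing two geometric series,
$$\zeta\le n+\sum_y\min\Big\{\frac{16\Lambda d^2}{y},\ 12(n+\Lambda)y\Big\}\le n+Cd\sqrt{\Lambda(n+\Lambda)}\le n+Cd\Lambda\sqrt n.$$
Let $u_0$ be the last bound plus $d$, rounded up. For $U\ge u_0$, this case is contained in $\{\zeta\le U-d\}$. ∎
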